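# Regret Distribution in Structured Bandits: A Characterization of Achievable Expectation and Tail Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which regret distributions can be achieved in a stochastic online decision problem with an arbitrary model class and sub-Gaussian feedback. A designer may prescribe a separate tail probability for every instance, horizon and regret threshold. We show that one policy can meet all these requirements if and only if they pass a test involving only action sequences that ignore feedback. The equivalence holds up to factors polylogarithmic in the horizon and the covering number of the class, and rewards need not be observed. Under bandit feedback, we obtain a second characterization whose multiplicative loss is $O(\ln^2T)$ regardless of the class. It yields a formula for the optimal trade-off between worst-case expected regret and tail risk in every convex class of reward functions, which we evaluate for nonparametric pricing and Lipschitz bandits. We also construct an any-time policy with optimal tail exponents under adversarial baseline rewards, answering a question of Simchi-Levi, Zheng and Zhu up to logarithmic factors.

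## 1. Introduction

A policy with small expected regret can still fail badly with non-negligible probability. Fan and Glynn (2021) showed that this is unavoidable for asymptotically optimal bandit policies. Simchi-Levi, Zheng and Zhu (2023) then quantified the cost of safety in the multi-armed bandit. If expected regret is of order $T^\alpha$ in the worst case and $T^\beta$ on each instance, the best worst-case probability of regret $x$ has exponent $(x/T^{1-\alpha})\wedge T^\beta$. When the horizon is unknown, $T^\beta$ becomes $x^\beta$.

That result treats one family of requirements, using a confidence bonus designed for independent arms. In most operational problems, one action carries information about others, and the reward may not be observed at all. The requirements also vary, since a firm may tolerate more risk in some markets than in others. This raises a general question:

> *Given a decision problem and a collection of requirements on expectation and tail risk, can a single policy meet them all?*

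Expectations are integrals of tails, so this amounts to asking which families of regret distributions are achievable. Our answer can be put informally as follows:

> *It is necessary and sufficient that, for each fixed guess about the data, some plan made in advance refutes every model before causing it too much regret.*

Plans for different guesses need not be compatible. Each guess can therefore be examined separately, without reasoning about adaptive policies.

### 1.1. Our Contributions

1. **A characterization for general feedback.** Every policy yields feedback-free schedules that meet its tail guarantees (Theorem 1). Conversely, any such schedules can be assembled into an any-time policy (Theorem 3). Both directions hold for all instances, horizons and thresholds simultaneously. The loss is polylogarithmic in the horizon and the covering number, and some dependence on the latter is necessary (Proposition 1).

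2. **A sharper characterization for bandit feedback.** When rewards are observed, deterministic paths replace random schedules (Theorems 2 and 4). Apart from an additive term of the size of the reward noise, regret quantiles are then determined within a factor $O(\ln^2T)$ and a constant factor in the log-probability. The complexity of the class affects only the confidence level at which the upper bound begins.

3. **The optimal trade-off in every convex class.** Theorem 5 gives a formula $\Gamma(B,x)$ for the best tail exponent at threshold $x$ among policies with worst-case expected regret $B$. It involves no covering number, so it applies to nonparametric classes. The first two rows of Table 1 recover known rates. To our knowledge, the last two are new.

| Reward class | Optimal exponent $\Gamma(B,x)$ |
|---|---|
| $K$ independent arms | $Bx/(KT)$ |
| Linear in dimension $d$, worst action set | $Bx/(dT)$ |
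| Pricing with non-increasing demand | $B(x/T)^2$ |
| Lipschitz on $[0,1]^d$ | $B(x/T)^{d+1}$ |

*Table 1. Order of $-\ln\sup\mathbb P(\text{Regret}>x)$, up to logarithmic factors, for attainable $B\ge\sqrt T$ and $B\,\mathrm{polylog}(T)\le x\le cT$.*

4. **Baseline rewards with an unknown horizon.** Simchi-Levi, Zheng and Zhu (2023, Section 6) ask whether an any-time policy can keep the optimal tails when all arms share a non-stationary baseline. Theorem 6 gives one, with all polynomial exponents optimal.

### 1.2. Related Work

**Regret Tails.** Audibert, Munos and Szepesvári (2009) and Salomon and Audibert (2011) studied the concentration of bandit regret. Lattimore and Szepesvári (2020, Theorem 17.1) give a lower bound relating expectation and tail for $K$ arms. Simchi-Levi, Zheng and Zhu (2022, 2023) designed light-tailed policies for multi-armed and linear bandits. Lee and Oh (2026) obtained the worst-case $K$-armed trade-off up to constants and treated tabular reinforcement learning. Panda and Agrawal (2026) studied the tails of asymptotically optimal policies for general reward distributions. These results are sharper than ours in their own settings, but each concerns a particular model class. Our lower bounds develop the change-of-measure argument used in this literature.

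**Complexity of General Decision Problems.** Graves and Lai (1997) characterize asymptotic expected regret by a static allocation problem, and Wagenmaker and Foster (2023) develop a non-asymptotic theory of that benchmark. The decision-estimation coefficient bounds minimax regret from both sides (Foster et al. 2021; Foster, Golowich and Han 2023; Chen et al. 2024). For convex classes, dependence on the number of models can be replaced by dependence on the number of actions (Foster et al. 2022). Our $\Gamma$ is related to both the allocation problem and this coefficient. Those theories each address one performance criterion, whereas we describe the jointly achievable distributions. For hidden rewards and general observation laws, Foster, Foster, Golowich and Rakhlin (2023) show that natural complexity measures leave unavoidable gaps. We restrict attention to sub-Gaussian signals and allow logarithmic losses in the class size.

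**Sources of Our Techniques.** Theorem 3 adapts the halving argument behind the extended teaching dimension (Hegedűs 1995); see also Amin, Kearns and Syed (2011). Lemma 1 is a form of defensive forecasting (Vovk, Takemura and Shafer 2005; Foster and Hart 2021). Removing a baseline by randomization follows Greenewald et al. (2017).

### 1.3. Organization and Notation

Section 2 defines the model and the two tests. Sections 3 and 4 state the lower and upper bounds, and Section 5 applies them. All proofs are in the appendices.

The letters $c,C$ denote positive constants, universal unless stated otherwise. We take $T\ge3$ and write $a\wedge b=\min\{a,b\}$. An *allocation* is a vector $n\in\mathbb R_+^{\mathcal A}$. For functions $h,h'$ on $\mathcal A$, put
$$|n|=\sum_an_a,\qquad h(n)=\sum_an_ah(a),\qquad \langle h,h'\rangle_n=\sum_an_ah(a)h'(a),\qquad \|h\|_n^2=\langle h,h\rangle_n.$$

## 2. The Setup

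Fix a finite action set $\mathcal A$ and a known class $\mathcal M$. A model $M\in\mathcal M$ consists of a reward function $f_M:\mathcal A\to[0,1]$ and a signal function $\mu_M:\mathcal A\to\mathbb R^m$. The signals are uniformly bounded.

In period $t$, the policy chooses $a_t$ and observes only
$$y_t=\mu_M(a_t)+\xi_t.$$
Conditionally on $a_t$, the earlier observations and the policy's random draws so far, the noise satisfies $\mathbb E e^{\langle u,\xi_t\rangle}\le e^{\|u\|^2/2}$ for all $u$. Our upper bounds hold for all such noise. Our lower bounds use independent standard Gaussian noise.

Let $f_M^*=\max_af_M(a)$ and $\Delta_M=f_M^*-f_M$. The regret is $R_t=\sum_{s\le t}\Delta_M(a_s)$. No relation between rewards and signals is assumed.

Let $N_t$ be the smallest size of a *net*: a subset of $\mathcal M$ containing, for each $M$, some $M^\circ$ with $\max_a\|\mu_M(a)-\mu_{M^\circ}(a)\|^2\le1/t$.

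### 2.1. Tail Specifications and Schedules

A *specification* is a family $\delta_M(t,x)\in[0,1]$, non-decreasing in $t\in\mathbb N$ and non-increasing in $x\ge0$. It is **achievable** if one policy satisfies
$$\mathbb P_M(R_t>x)\le\delta_M(t,x)\qquad\text{for all }M,t,x.$$
A known horizon $T$ is the special case in which $\delta_M(t,x)=1$ for $t>T$.

A *reference* is any function $Q:\mathcal A\to\mathbb R^m$. If the data have mean $Q$, the information that an allocation $n$ provides against $M$ is
$$I_{Q,M}(n)=\sum_an_a\|Q(a)-\mu_M(a)\|^2.$$

A *schedule* is a random action sequence drawn in advance. Let $n_s$ count its first $s$ actions, and let $\tau_x=\min\{s:\Delta_M(n_s)>x\}$. Its *discounted tail* is
$$S_{Q,M}(t,x)=\mathbb E\left[e^{-I_{Q,M}(n_{\tau_x-1})}\mathbf 1\{\tau_x\le t\}\right].$$
Only information collected before the regret crosses $x$ counts, so the order of the actions matters.

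A specification is **schedulable** if every reference $Q$ has a schedule with $S_{Q,M}(t,x)\le\delta_M(t,x)$ for all $M,t,x$.

### 2.2. Bandit Feedback and Paths

Under *bandit feedback*, $m=1$ and $\mu_M=f_M$. We then identify $\mathcal M$ with a set $\mathcal F\subseteq[0,1]^{\mathcal A}$. For any $f,g$, Cauchy–Schwarz gives
$$\big|\Delta_f(n)-|n|(f^*-g^*)-\Delta_g(n)\big|\le\sqrt{|n|\,I_{g,f}(n)}.\tag{1}$$

A *quantile specification* is a family $x_f(L)\ge0$, non-decreasing in $L\ge1$. A *path* is a continuous family of allocations $n(s)$, $0\le s\le T$, with $|n(s)|=s$. The path **certifies** the specification at $g$ if, for all $s$, $f\in\mathcal F$ and $L\ge1$,
$$I_{g,f}(n(s))\le L\quad\Longrightarrow\quad\Delta_f(n(s))\le x_f(L).$$

## 3. Tail Lower Bound: What Every Policy Must Satisfy

Running a policy on simulated Gaussian data with mean $Q$ produces a schedule. This schedule inherits the policy's guarantees on every model at once.

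**Theorem 1.** *For any policy and any reference $Q$, the resulting schedule satisfies*
$$S_{Q,M}(t,x)\le\mathbb P_M(R_t>x)^{2/3}\qquad\text{for all }M,t,x,\tag{2}$$
*where the probability is under Gaussian noise. More generally, if $\delta$ is achievable under Gaussian noise, then for every integer $k\ge1$ the specification $\delta_M(t,x/k)^{2k/(2k+1)}$ is schedulable.*

Under bandit feedback, the randomness can be removed at no cost in the size of the class.

**Theorem 2.** *Consider bandit feedback with Gaussian noise. Suppose a policy satisfies $\mathbb P_f(R_T>x_f(L))\le e^{-L}$ for all $f\in\mathcal F$ and $L\ge1$. Then every $g\in[0,1]^{\mathcal A}$ has a path that certifies $3x_f(9L)+9\sqrt{TL}$.*

## 4. Tail Upper Bound: What One Policy Can Deliver

A schedule is designed for a single reference, while real data may suggest many references in succession. The two designs below limit the cost of switching between them, including on very unlikely sample paths.

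### 4.1. An Any-time Design for General Feedback

**Algorithm 1.** The input is one schedule for each reference. For $H=1,2,4,\dots$, run the following epoch in periods $H,\dots,2H-1$.

1. Discard earlier data. Take a net $\mathcal N$ of size $N_H$. Set $r=\lceil600\ln(eN_H)\rceil$, $\Lambda=1$ and $V=\mathcal N$.
2. Begin a phase. Set $V_0=V$, and let $Q(a)$ be the coordinatewise median of $\mu_{M'}(a)$ over $M'\in V_0$. Draw a fresh copy of the schedule for $Q$.
3. Play the drawn sequence, repeating each action $r$ times. After each period, remove from $V$ every $M'$ whose squared error $\sum_s\|y_s-\mu_{M'}(a_s)\|^2$ in this epoch exceeds the minimum over $\mathcal N$ by more than $\Lambda$.
4. End the phase as soon as $|V|\le\frac23|V_0|$. If $V$ is empty, double $\Lambda$ and reset $V=\mathcal N$. Return to Step 2.

**Theorem 3.** *Suppose $\delta$ is schedulable. With the corresponding schedules, Algorithm 1 satisfies, for all $M,t,x$,*
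$$\mathbb P_M(R_t>W_tx)\le W_t\big(\delta_M(t,x)+e^{-t}\big),\qquad W_t=C\ln^2(eN_t)\,\ln^2\!\big(et\ln(eN_t)\big).$$
*If the signals are affine in a parameter ranging over a convex subset of $\mathbb R^d$, a variant needs schedules only for references that are signals of models in $\mathcal M$. It satisfies the same bound with $W_t$ multiplied by $d+1$.*

Theorems 1 and 3 together are the announced characterization. In particular, no policy is substantially better than all versions of Algorithm 1.

**Corollary 1.** *Let $\pi$ be any policy, evaluated under Gaussian noise, and let $k=\lceil\ln T\rceil$. For suitable schedules, Algorithm 1 satisfies, for all $M$, $x$ and $t\le T$,*
$$\mathbb P_M(R_t>kW_tx)\le W_t\Big(\mathbb P_M^\pi(R_t>x)^{\frac{2k}{2k+1}}+e^{-t}\Big),\qquad \mathbb E_MR_t\le kW_t^2\big(e\,\mathbb E_M^\pi R_t+2\big).$$

The next result shows that, for classes of $N$ models, $W_t$ cannot be replaced by $o(\ln N/\ln\ln N)$.

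**Proposition 1.** *For each $N\ge16$, there is a class of $N$ models for which $1\wedge2e^{-x/8}$ is schedulable. Yet at $t=\lfloor\frac12\ln N\rfloor$, every policy has $\mathbb P_M(R_t\ge t/2)\ge1/2$ for some $M$.*

### 4.2. A Fixed-time Design for Bandit Feedback

For nonparametric classes, $\ln N_t$ can be polynomial in $t$. Observed rewards allow us to avoid this loss.

Suppose $\mathcal F$ is a union of $N$ compact convex *cells* $\mathcal H_i$. On cell $i$, we require that $x_f$ is a single function $x_i$, and that $|f^*-v_i|\le T^{-1/2}$ for some $v_i\in[0,1]$. A finite class can use singletons. A convex class with a worst-case specification needs at most $|\mathcal A|T$ cells, whatever its dimension.

The policy keeps an interval $[l_X,u_X]$ for the optimal value, one for each regret allowance $X\in\{1,2,4,\dots\}\cap[1,6T]$. Initially each allowance is active, with interval $[0,1]$ and with an upper and a lower counter at zero.

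**Algorithm 2.** The input is one path for each $g\in\operatorname{conv}\mathcal F$. In period $t$:

1. For each $g$, with path $n$, let $s(g)$ be the least $s$ such that
$$s\,u_X-g(n(s))=3X$$
for some active $X$. The smallest such $X$ is said to *bind*. If there is no such $s$, set $s(g)=T$. Let $p(g)=n(s(g))/s(g)$.
2. Draw a forecast $g_t$ by the rule in Appendix B. Put $s_t=s(g_t)$ and $p_t=p(g_t)$, and play $a_t\sim p_t$.
3. If $X$ binds, add $1/s_t$ to its upper counter when $6X/s_t\ge u_X-l_X$, and to its lower counter otherwise.
4. Suppose that counter is now at least 1. If $u_X-l_X\le1/T$, deactivate $X$. Otherwise delete the corresponding third of its interval, keeping the remainder closed, and reset both counters.

**Theorem 4.** *Suppose every $g\in\operatorname{conv}\mathcal F$ has a path certifying the specification. Then Algorithm 2 satisfies, for all $f\in\mathcal F$ and all $L\ge\ln(NT)$,*
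$$\mathbb P_f\Big(R_T>C\ln^2T\,\big(x_f(CL)+\sqrt{TL}\big)\Big)\le e^{-L}.$$

**Remarks.**

1. **Why the class size drops out.** Algorithm 1 searches among models, which takes about $\ln N_t$ halvings. Algorithm 2 searches for one number, the optimal value, which takes about $\ln T$ steps per allowance.
2. **The additive term.** Accumulated Gaussian noise has size $\sqrt{TL}$ with probability $e^{-\Theta(L)}$. No policy can remove this term from the regret measured with realized rewards.

## 5. Applications and Extensions

### 5.1. Optimal Trade-off in Convex Classes

Let $\mathcal F\subseteq[0,1]^{\mathcal A}$ be compact and convex, with bandit feedback. With $p$ ranging over distributions on $\mathcal A$ and $\inf\emptyset=\infty$, define
$$\psi(\rho,\varepsilon)=\inf_{g\in\mathcal F}\ \sup_{p:\,\Delta_g(p)\le\rho}\ \inf_{f\in\mathcal F:\,f^*\ge g^*+\varepsilon}\|f-g\|_p^2.$$
This is the rate at which one can rule out an overlooked improvement $\varepsilon$ while paying regret $\rho$ per period. Put
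$$\Gamma(B,x)=\inf_{0<t\le T}t\,\psi(B/t,x/t),\qquad\bar\Gamma(B,x)=\Gamma(B,x)\wedge\frac{x^2}{T}.$$

**Theorem 5.** *Let $\sqrt T\le B\le T$ and $W=C\ln^4T\,\ln(|\mathcal A|T)$.*

*1. Under Gaussian noise, every policy with $\sup_f\mathbb E_fR_T\le B$ satisfies*
$$\sup_f\mathbb P_f(R_T>x)\ge\tfrac13e^{-3\Gamma(B,2x)}\qquad\text{whenever }\Gamma(B,2x)<\frac{x^2}{2T}.$$

*2. There is a single policy such that*
$$\sup_f\mathbb P_f(R_T>Wx)\le\tfrac1Te^{-\bar\Gamma(B,x)}\qquad\text{for all }x\ge B\text{ with }\bar\Gamma(B,x)\ge1.$$
*If any policy has worst-case expected regret at most $B$ under Gaussian noise, this range includes all $x\ge200B$, and this policy has expected regret at most $200WB+1$.*

Thus $\Gamma$ is the optimal exponent until it reaches $x^2/T$, the exponent of the reward noise itself.

**Proposition 2.** *Let $\sqrt T\le B\le x\le cT$. In parts 2 and 3, the actions form the grid of mesh $1/T$.*

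1. *If $\mathcal F$ spans a space of dimension $d$, then $\Gamma(B,x)\ge Bx/(dT)$. For $\mathcal F=[0,1]^d$ and $d\ge2$, this is tight up to a universal constant.*
2. *For the 1-Lipschitz functions from $[0,1]^d$, with the maximum norm, to $[0,1]$, we have $\Gamma(B,x)=\Theta(B(x/T)^{d+1})$. Here the constants depend on $d$.*
3. *For revenue functions $f(a)=aD(a)$, with $D:[0,1]\to[0,1]$ non-increasing, we have $\Gamma(B,x)=\Theta(B(x/T)^2)$.*

For example, take the minimax pricing rate $B=\Theta(T^{2/3})$ of Kleinberg and Leighton (2003). The best probability of regret $T^\gamma$, for $2/3<\gamma<1$, is then $\exp(-\tilde\Theta(T^{2\gamma-4/3}))$.

### 5.2. Non-stationary Baseline Rewards

There are $K$ arms with means $\theta\in[0,1]^K$. Pulling arm $a_t$ returns $z_t+\theta_{a_t}+\xi_t$. The unobserved baseline $z_t\in[0,1]$ is chosen by an adversary who sees the past but not the current randomization. Regret is $\sum_s(\max_k\theta_k-\theta_{a_s})$.

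**Theorem 6.** *Fix $K$, $\alpha\in[1/2,1)$ and $\beta\in(0,\alpha]$. There is an any-time policy such that, against every adversary and with $W_t=O(\ln^4(et))$:*

1. *(Worst-case tail) For $x\ge Ct^\alpha$,*
$$\sup_\theta\mathbb P_\theta(R_t>W_tx)\le W_t\exp\Big(-c\Big(\frac{x}{t^{1-\alpha}}\wedge x^\beta\Big)\Big).$$
2. *(Instance-dependent tail) For $x\ge C_\theta t^\beta$,*
$$\mathbb P_\theta(R_t>W_tx)\le W_t\exp(-c_\theta x^\beta).$$

*Its expected regret is $\tilde O(t^\alpha)$ in the worst case and $\tilde O(t^\beta)$ on each instance. Constants may depend on $K,\alpha,\beta$.*

The exponents cannot be improved even when $z_t\equiv0$. Simchi-Levi, Zheng and Zhu (2023, Corollary 1) show that, for any-time policies with these expected regrets, the power of $t$ in the log-tail at threshold $t^\gamma$ is at most $(\gamma+\alpha-1)\wedge\gamma\beta$ in the worst case ($\gamma>\alpha$). It is at most $\gamma\beta$ in the instance-dependent case ($\gamma>\beta$).

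## 6. Conclusion

Up to logarithmic factors, the feasibility of requirements on expectation and tail risk can be decided one reference at a time, using plans that ignore feedback. The same test covers worst-case and instance-dependent goals, with known or unknown horizons.

Our policies are not computationally efficient in general. The logarithmic losses also prevent us from separating regret $\ln T$ from regret $\ln^2T$. Finally, the lower bounds use Gaussian noise, so reinforcement learning with rare transitions would need a different measure of information.

## Appendix A. Proofs for Section 3

**Proof of Theorem 1.** Run the policy on observations $Q(a_s)+\xi_s$ with Gaussian noise. Fix $M,t,x$, and put $E=\{\tau_x\le t\}$ and $\sigma=(\tau_x\wedge t)-1$.

Include the policy's randomization in the initial sigma-field. Since $a_s$ is determined before $y_s$ is seen, $\sigma$ is a bounded stopping time and $E$ is determined at time $\sigma$.

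Let $u_s=Q(a_s)-\mu_M(a_s)$ and $I=\sum_{s\le\sigma}\|u_s\|^2$. The log-likelihood ratio of $Q$ to $M$ at time $\sigma$ is $G=\sum_{s\le\sigma}\langle u_s,\xi_s\rangle+I/2$. Change of measure and optional stopping give
$$\mathbb E_Q[e^{-G}\mathbf 1_E]=\mathbb P_M(R_t>x),\qquad\mathbb E_Qe^{2kG-k(2k+1)I}=1.$$
By Hölder's inequality,
$$\mathbb E_Q[e^{-kI}\mathbf 1_E]=\mathbb E_Q\Big[(e^{-G}\mathbf 1_E)^{\frac{2k}{2k+1}}\big(e^{2kG-k(2k+1)I}\big)^{\frac1{2k+1}}\Big]\le\mathbb P_M(R_t>x)^{\frac{2k}{2k+1}}.$$
Taking $k=1$ proves (2).

Now repeat each action $k$ times. The repeated sequence first exceeds regret $kx$ during block $\tau_x$, hence no earlier than period $\tau_x$. On $E$, the preceding blocks carry information $kI$. Its discounted tail at $(t,kx)$ is therefore at most $\mathbb E_Q[e^{-kI}\mathbf 1_E]$. ∎

Under bandit feedback, let $\bar n(u)$, $u\in[0,T]$, be the linearly interpolated action counts when the policy runs on $g$. If $\Delta_f(\bar n(u))>x$, then $\tau_x-1\le u$ and $\tau_x\le T$. Thus (2) implies, for any random $U\in[0,T]$ and any $\gamma\ge0$,
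$$\mathbb P_g\big(\Delta_f(\bar n(U))>x,\ I_{g,f}(\bar n(U))\le\gamma\big)\le e^\gamma\,\mathbb P_f(R_T>x)^{2/3}.\tag{3}$$

**Proof of Theorem 2.** Run the policy on $g$, and let $a^*$ maximize $g$. The process $\phi(u)=\Delta_g(\bar n(u))+u/T$ is strictly increasing and 2-Lipschitz. The lower median $q(t)$ of $\phi(t)$ is therefore non-decreasing and continuous in $t$. So is
$$U_t=\max\{u\le t:\phi(u)\le q(t)\}.$$

Consider the allocation $n=\mathbb E_g\bar n(U_t)+t\mathbf 1_{a^*}$. Its mass $s\in[t,2t]$ is continuous and strictly increasing in $t$. Reparametrizing by $s$ and stopping at $s=T$ gives a path. It satisfies $\Delta_g(n)\le q(t)$.

Suppose $s>0$ and $I_{g,f}(n)\le L$. Put $x=x_f(9L)$ and $\omega=f^*-g^*$. The mass on $a^*$ gives $t(f(a^*)-g^*)^2\le L$, so
$$U_t\,\omega\ge-\sqrt{TL}.\tag{4}$$

Let $E$ be the event that $I_{g,f}(\bar n(U_t))\le4L$ and $\Delta_f(\bar n(U_t))\le x$. Markov's inequality and (3) give $\mathbb P_g(E^c)\le\frac14+e^{4L-6L}<\frac12$. On $E$, inequality (1) yields
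$$U_t\,\omega+\Delta_g(\bar n(U_t))\le x+2\sqrt{TL}.\tag{5}$$

The events $\{\phi(t)\le q(t)\}$ and $\{\phi(t)\ge q(t)\}$ each have probability at least $1/2$, so each meets $E$.

- On the first, $U_t=t$. Thus (5) gives $t\omega\le x+2\sqrt{TL}$.
- On the second, $\phi(U_t)=q(t)$. Thus (4) and (5) give $q(t)\le1+x+3\sqrt{TL}$.

Both conclusions are deterministic. Applying (1) to $n$ gives
$$\Delta_f(n)\le s\omega+q(t)+\sqrt{TL}\le3x+9\sqrt{TL}.\qquad∎$$

## Appendix B. Proofs for Section 4

**Proof of Theorem 3.** Fix the true model $M$ and an epoch of length $H\le t$. Count time from the start of that epoch, and write $N=N_H$.

*Step 1: Squared errors.* For $M'\in\mathcal N$, let $u_i=\mu_{M'}(a_i)-\mu_M(a_i)$, and put
$$D_s(M')=\sum_{i\le s}\|u_i\|^2,\qquad G_s(M')=\sum_{i\le s}\langle u_i,\xi_i\rangle.$$
The process
$$Y_s=\frac1{2N}\sum_{M'\in\mathcal N}\sum_{\pm}\exp\big(\pm G_s(M')/2-D_s(M')/8\big)$$
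is a nonnegative supermartingale with $Y_0=1$. Put $Y_s^*=\max_{i\le s}Y_i$ and $Z=4\ln(2NY_H^*)>2$. Then $2|G_s|\le D_s/2+Z$ for all $s$ and $M'$.

The squared error of $M'$ minus that of $M$ equals $D_s-2G_s$, and so lies in $[D_s/2-Z,\ 3D_s/2+Z]$. The net point $M^\circ$ close to $M$ has $D_s\le1$. Writing $\ell_s$ for the excess squared error over the best net point, we obtain
$$\ell_s(M^\circ)\le3Z,\qquad\ell_s(M')\ge D_s(M')/2-3Z.$$
The first inequality shows that $V$ can become empty only when $\Lambda<3Z$. Hence $\Lambda\le6Z$ throughout. By the second, a model that survives the check at time $s$ has $D_s\le18Z$.

*Step 2: Information within a phase.* Suppose a phase has played allocation $n$ and has not ended. We claim that
$$I_{Q,M}(n)\le72Z.\tag{6}$$
Assume $I_{Q,M}(n)>0$. For each action $a$ and coordinate $j$, at least half of the models $M'\in V_0$ satisfy
$$|\mu_{M'}(a)_j-\mu_M(a)_j|\ge|Q(a)_j-\mu_M(a)_j|.$$
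Let $F(M')$ be the sum of $n_a(Q(a)_j-\mu_M(a)_j)^2$ over the pairs $(a,j)$ where this holds. Then $0\le F\le I_{Q,M}(n)$, and the average of $F$ over $V_0$ is at least $I_{Q,M}(n)/2$. So at least a third of $V_0$ has $F\ge I_{Q,M}(n)/4$.

Since $|V|>\frac23|V_0|$, one such model survives. It has $F\le D_s\le18Z$, proving (6).

*Step 3: Regret within a phase.* Fix a phase number, and let $\sigma$ be the time elapsed before that phase begins. If its regret exceeds $rx$, it has entered block $\tau_x$ of its schedule. Then $\tau_x\le t$, and (6) gives $rI_{Q,M}(n_{\tau_x-1})\le72Z$. With $\eta=288/r$, the indicator of this event is at most
$$\mathbf 1\{\tau_x\le t\}\,e^{-I_{Q,M}(n_{\tau_x-1})}\,(2NY_H^*)^\eta.\tag{7}$$
Our choice of $r$ ensures $\eta\le1/2$ and $(2N)^\eta\le\sqrt e$.

On the event that the phase begins, condition on the history at $\sigma$ and on the drawn schedule. Ville's inequality bounds the conditional probability of $Y_H^*>uY_\sigma^*$ by $1/u$, for $u\ge1$. The conditional mean of $(Y_H^*)^\eta$ is thus at most $2(Y_\sigma^*)^\eta$.

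Next, averaging over the fresh schedule bounds the first two factors of (7) by $\delta_M(t,x)$. Finally, $\mathbb E(Y_\sigma^*)^\eta\le2$, again by Ville's inequality. The phase therefore exists and has regret above $rx$ with probability at most $4\sqrt e\,\delta_M(t,x)\le7\delta_M(t,x)$.

*Step 4: Counting phases.* Except with probability $e^{-t}$, we have $Y_H^*\le e^t$, and hence $\Lambda\le24(t+\ln(2N))$. Each value of $\Lambda$ is used for at most $1+\log_{3/2}N$ phases. The epoch then has at most
$$P=(1+\log_{3/2}N_t)\big(1+\log_2(24(t+\ln(2N_t)))\big)$$
phases. At most $J=1+\log_2t$ epochs begin by time $t$, and each uses $r\le r_t:=\lceil600\ln(eN_t)\rceil$. A union bound gives
$$\mathbb P_M(R_t>JPr_tx)\le7JP\,\delta_M(t,x)+Je^{-t},$$
which proves the first assertion.

*Step 5: Affine signals.* The centerpoint theorem (Rado 1946) states that a finite set $V_0\subset\mathbb R^d$ has a point in its convex hull such that every closed half-space containing that point contains at least $|V_0|/(d+1)$ members of $V_0$. Use its signal as $Q$, and end the phase when $|V|\le\frac d{d+1}|V_0|$.

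The information of a parameter against $M$ is convex in that parameter. It is therefore at least $I_{Q,M}(n)$ on a closed half-space containing the centerpoint. While the phase continues, some survivor lies in this half-space, so (6) still holds. Each value of $\Lambda$ now lasts at most $1+(d+1)\ln N$ phases. The rest is unchanged. ∎

**Proof of Corollary 1.** Apply Theorems 1 and 3 to the tails of $\pi$. For $\delta\in[0,1]$, comparing $\delta$ with $e^{-(2k+1)}$ shows that $\delta^{2k/(2k+1)}\le e\delta+T^{-2}$. Integrating the tail bound over $x\in[0,t]$ gives the expectation bound. ∎

**Proof of Proposition 1.** Let $\mathcal A=\{1,\dots,N\}$. Model $i$ has reward $\mathbf 1\{a=i\}$ and signal $\operatorname{sign}(a-i)$. Round each $Q(a)$ to a nearest $q(a)\in\{-1,0,1\}$, and choose the schedule as follows.

- If some $q(a)=0$, always play that $a$.
- Otherwise, if $q(1)=1$ or $q(N)=-1$, always play that endpoint.
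- Otherwise, some $a$ has $q(a)=-1$ and $q(a+1)=1$. Alternate between these two actions.

Every model either has zero regret or disagrees with $q$ at least once in every two periods. In the latter case $I_{Q,M}(n_s)\ge(s-1)/8$. Since $\tau_x>x$, the discounted tail is at most $2e^{-x/8}$.

Now draw $i$ uniformly and use Gaussian noise. Each observation carries at most $1/2$ nat about $i$. If $R_t<t/2$, the most frequently played action equals $i$. By Fano's inequality, this estimator errs with probability at least $1-(t/2+\ln2)/\ln N\ge1/2$. ∎

The forecasts in Algorithm 2 come from the following lemma.

**Lemma 1.** *Let $\mathcal K\subseteq[0,1]^{\mathcal A}$ be compact and convex. Suppose that in each period the past determines, for each $g\in\mathcal K$, a distribution $p(g)$ and $J$ "bets" $b_j(g)\in[-1,1]^{\mathcal A}$. There is a rule for drawing $g_t$ with the following property. Let $p_t=p(g_t)$, $b_{t,j}=b_j(g_t)$ and $a_t\sim p_t$. For every true $f\in\mathcal K$, every $j$ and every $z>0$, with probability at least $1-2e^{-z}$,*
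$$\sum_{t\le T}\Big(\langle b_{t,j},f-g_t\rangle_{p_t}-\tfrac12\|b_{t,j}\|_{p_t}^2\Big)\le12(\ln J+1+2z).$$

**Proof.** Let $\eta=1/12$. Suppressing the indices $t,j$, put
$$A=\langle b,f-g_t\rangle_{p_t},\qquad D=\|b\|_{p_t}^2,\qquad G=b(a_t)(y_t-g_t(a_t)).$$
Use sub-Gaussianity and $e^u\le1+u+u^2$ for $|u|\le1$. Conditionally on the past and on $g_t$, this gives
$$\mathbb Ee^{\pm\eta G}\le1\pm\eta A+3\eta^2D.\tag{8}$$

Give each bet initial weight $1/J$, and multiply it by $e^{\eta G}/(1+3\eta^2D)$ after each period. Let $w_{t,j}$ be these weights and $w_t$ their sum. By (8),
$$\mathbb E[w_t\mid\text{past},g_t]\le w_{t-1}\big(1+\zeta(g_t)\cdot(f-g_t)\big),$$
where
$$\zeta(g)_a=\sum_j\frac{w_{t-1,j}}{w_{t-1}}\,\frac{\eta\,p(g)_a\,b_j(g)_a}{1+3\eta^2\|b_j(g)\|_{p(g)}^2}.$$
The vector $\zeta(g)$ is known to the policy, and $\|\zeta(g)\|_1\le1$.

Take a finite $1/T$-net of $\mathcal K$ in the maximum norm. For each $f\in\mathcal K$, some net point $g$ has $\zeta(g)\cdot(f-g)\le1/T$. This payoff is affine in $f$. By the minimax theorem, one distribution on the net has expected payoff at most $1/T$ for all $f\in\mathcal K$. Draw $g_t$ from it.

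Then $\mathbb Ew_T\le e$. By Markov's inequality, except with probability $e^{-z}$,
$$\sum_t(\eta G-3\eta^2D)\le\ln J+1+z.$$
The minus sign in (8) similarly gives $\sum_t(\eta A-\eta G-3\eta^2D)\le z$, except with probability $e^{-z}$. Add these inequalities and divide by $\eta$. ∎

**Proof of Theorem 4.** We may assume $x_i\le T$. Apply Lemma 1 with $\mathcal K=\operatorname{conv}\mathcal F$ and the following $J\le2NT$ bets:

- for each cell $i$, the function $h-g$, where $h$ minimizes $\|h-g\|_{p(g)}$ over $\mathcal H_i$;
- for each power of two $L'\in[1,T]$, the constant $-\sqrt{L'/T}$.

Write $D_{t,i}=\min_{h\in\mathcal H_i}\|h-g_t\|_{p_t}^2$.

*Step 1: The sum of $1/s_t$.* When $X$ binds, $s_t\ge3X\ge1$. Between resets, its two counters therefore receive at most 3 in total. It is reset or deactivated at most $2+\log_{3/2}T$ times. There are $O(\ln T)$ allowances, and a period in which none binds has $s_t=T$. On every sample path,
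$$\sum_{t\le T}1/s_t\le C\ln^2T.\tag{9}$$
Also, continuity of the path and the choice of $s_t$ imply
$$u_X-g_t(p_t)\le3X/s_t\qquad\text{for every active }X.\tag{10}$$

*Step 2: Forecast accuracy.* Fix $f\in\mathcal H_i$ and $L\ge\ln(NT)$. Let $z=L+2$, and let $L'$ be the least power of two that is at least $24(\ln J+1+2z)$. Then $L'\le CL$. If $L'>T$, the theorem follows from $R_T\le T$, so assume $L'\le T$.

Since $\mathcal H_i$ is convex, its minimizer $h$ satisfies $\langle h-g_t,f-g_t\rangle_{p_t}\ge D_{t,i}$. Apply Lemma 1 to the bet for cell $i$ and the bet for $L'$. With probability at least $1-4e^{-z}$,
$$\sum_tD_{t,i}\le L',\qquad\sum_t\big(g_t(p_t)-f(p_t)\big)\le\sqrt{TL'}.\tag{11}$$

*Step 3: One interval always contains $v_i$.* Let $X\le6T$ be the least power of two that is at least $x_i(L')+2\sqrt{TL'}$. Consider a period in which $X$ binds and $s_tD_{t,i}\le L'$. Let $n=s_tp_t$, and let $h\in\mathcal H_i$ be the minimizer.

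Certification gives $0\le s_th^*-h(n)\le x_i(L')$. Moreover, $|h(n)-g_t(n)|\le\sqrt{TL'}$ and $s_t|h^*-v_i|\le\sqrt T$. Hence $|s_tv_i-g_t(n)|\le X$. Because $s_tu_X-g_t(n)=3X$,
$$2X/s_t\le u_X-v_i\le4X/s_t.\tag{12}$$

Suppose now that $v_i$ is lost from the interval of $X$, by deletion or deactivation. Consider the periods that increased the responsible counter since its last reset. In each of them, (12) fails:

- If the upper third is deleted, then $u_X-v_i<(u_X-l_X)/3\le2X/s_t$.
- If the lower third is deleted, then $u_X-v_i>2(u_X-l_X)/3>4X/s_t$.
- If $X$ is deactivated, then $u_X-v_i\le1/T<2X/s_t$.

All these periods thus have $D_{t,i}>L'/s_t$. Their values of $1/s_t$ sum to at least 1, contradicting (11). So on (11), $X$ remains active and $v_i\le u_X$ throughout.

*Step 4: Regret.* Combining (9), (10) and (11),
$$\sum_t\Delta_f(p_t)\le\sqrt T+\sum_t\big(v_i-g_t(p_t)\big)+\sqrt{TL'}\le X+3X\sum_t\frac1{s_t}\le CX\ln^2T.$$
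By the Azuma–Hoeffding inequality, $R_T\le\sum_t\Delta_f(p_t)+\sqrt{Tz}$ except with probability $e^{-z}$. The total failure probability is at most $5e^{-z}\le e^{-L}$. ∎

## Appendix C. Proofs for Section 5

**Proof of Theorem 5.**

*Part 1.* Take $\gamma$ with $\Gamma(B,2x)<\gamma<x^2/(2T)$. There are $t$ and $g$ such that every $p$ with $\Delta_g(p)\le B/t$ admits an $f\in\mathcal F$ with
$$f^*\ge g^*+2x/t,\qquad t\|f-g\|_p^2<\gamma.$$
Apply this to $p=\mathbb E_g\bar n(t)/t$. With $\mathbb P_g$-probability at least $1/2$, we have $I_{g,f}(\bar n(t))\le2\gamma$. On that event, (1) gives $\Delta_f(\bar n(t))\ge2x-\sqrt{2T\gamma}>x$. By (3),
$$\mathbb P_f(R_T>x)\ge\big(\tfrac12e^{-2\gamma}\big)^{3/2}\ge\tfrac13e^{-3\gamma}.$$
Let $\gamma$ decrease to $\Gamma(B,2x)$.

*Part 2.* Use the nonempty cells
$$\{f\in\mathcal F:f(a)\ge v-1/T,\ f^*\le v\},\qquad a\in\mathcal A,\quad v\in\{1/T,\dots,1\}.$$
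They are compact and convex, and $N\le|\mathcal A|T$. Let $C_0\ge1$ be the constant in Theorem 4. Put $\kappa=6C_0\ln(|\mathcal A|T)$ and $\lambda=2+\log_2T$.

Let $x$ range over $\{B,2B,4B,\dots\}\cap[B,T]$, and let $t$ range over $\{T,T/2,T/4,\dots\}\cap[1/2,T]$. Each list has at most $\lambda$ members. Given $g$, choose $p_{x,t}$ such that
$$\Delta_g(p_{x,t})\le B/t,\qquad t\|f-g\|_{p_{x,t}}^2\ge\bar\Gamma(B,x)/2\quad\text{whenever }f^*\ge g^*+x/t.$$
Form a path by adding the blocks $\kappa t\,p_{x,t}$ at unit speed, in increasing order of $t$, until the mass is $T$. Each block costs at most $\kappa B$ under $g$. The blocks with index at most $t$ have total mass at most $2\lambda\kappa t$.

Suppose $I_{g,f}(n(s))<\kappa\bar\Gamma(B,x)/2$. We claim that $s(f^*-g^*)\le4\lambda\kappa x$. This is immediate if $s\le2\lambda\kappa$. Otherwise, choose a listed $t$ with $s/(4\lambda\kappa)<t\le s/(2\lambda\kappa)$. Block $(x,t)$ is complete, so $f^*-g^*<x/t$, proving the claim. By (1) and $\bar\Gamma\le x^2/T$,
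$$\Delta_f(n(s))\le4\lambda\kappa x+\lambda^2\kappa B+\sqrt\kappa\,x\le6\lambda^2\kappa x.$$
The path therefore certifies
$$x(L)=T\wedge6\lambda^2\kappa\inf\{\text{listed }x:\kappa\bar\Gamma(B,x)>2L\}.$$

For a listed $x$ with $\bar\Gamma(B,x)\ge1$, apply Theorem 4 with $L=2\bar\Gamma(B,x)\ln(|\mathcal A|T)$. This level is at least both $\ln(NT)$ and $\bar\Gamma(B,x)+\ln T$. Also, $x(C_0L)\le6\lambda^2\kappa x$ and $\sqrt{TL}\le\kappa x$. This gives the tail bound. For other $x\le T/2$, round up to the list and use monotonicity of $\bar\Gamma$ in $x$. For $x>T/2$, the bound is trivial.

Finally, suppose some policy meets the budget $B$. If $\Gamma(B,200B)<1$, Part 1 would give $\sup_f\mathbb P_f(R_T>100B)\ge e^{-3}/3>1/100$, contradicting Markov's inequality. Hence $\bar\Gamma(B,200B)\ge1$, and the tail bound at $200B$ gives the expectation bound. ∎

**Proof of Proposition 2.** For the lower bounds on $\Gamma$, only $\rho\le\varepsilon\le1$ matters. Given $g$ and a distribution $\pi$, put mass $\rho\pi_a/(\Delta_g(a)+\varepsilon)$ on each action $a$, and put the remaining mass on a maximizer of $g$. The resulting $p$ satisfies
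$$\Delta_g(p)\le\rho,\qquad\|f-g\|_p^2\ge\rho\|h\|_\pi^2,\qquad\text{where }h=\frac{f-g}{\sqrt{\Delta_g+\varepsilon}}.$$
Suppose $f(b)\ge g^*+\varepsilon$. Then $h(b)^2\ge\varepsilon$. Moreover, $h(a)^2\ge\varepsilon/4$ whenever $f(a)\ge f(b)-\varepsilon/2$.

For the upper bounds on $\Gamma$, we take $t=T$, so $\varepsilon=x/T$ and $\rho=B/T$.

*Part 1.* By Kiefer and Wolfowitz (1960), any $d$-dimensional space of functions on a finite set admits a distribution $\pi$ with $\max_ah(a)^2\le d\|h\|_\pi^2$ for all its members $h$. Hence $\psi\ge\rho\varepsilon/d$.

Conversely, take $g=(\frac12,\frac12-\varepsilon,\dots,\frac12-\varepsilon)$. Any admissible $p$ gives some inferior arm mass at most $\rho/((d-1)\varepsilon)$. Raising that arm by $2\varepsilon$ shows that $\psi\le4\rho\varepsilon/(d-1)$.

*Part 2.* Take $\pi$ uniform. The ball of radius $\varepsilon/2$ about $b$ has mass at least $c\varepsilon^d$, so $\psi\ge c\rho\varepsilon^{d+1}$.

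Conversely, let $g$ equal $1/2$ plus a cone of height $\varepsilon$ and slope 1. Outside its support, place $c\varepsilon^{-d}$ disjoint candidate cones of height $2\varepsilon$, with all centers on the grid. Their supports have total $p$-mass at most $\rho/\varepsilon$. Adding the least sampled one to $g$ gives $\psi\le C\rho\varepsilon^{d+1}$.

*Part 3.* Here $b\ge f(b)\ge\varepsilon$, and $f(a)\ge aD(b)\ge f(b)-\varepsilon/2$ on $[b-\varepsilon/2,b]$. The uniform distribution gives $\psi\ge c\rho\varepsilon^2$.

Conversely, repeat the construction in Part 2, starting from $(a/2)\wedge(1/4)$ and using cones of slope $1/4$ inside $[1/2,1]$. These are valid revenue functions: $af'(a)\le f(a)$ almost everywhere, so $f(a)/a$ is non-increasing. ∎

**Proof of Theorem 6.**

*Step 1: Removing the baseline.* Treat ordered pairs $(i,j)$ as actions. To play one, draw a fair sign, pull $i$ if it is positive and $j$ otherwise, and report one third of the signed reward. The report has conditional mean $(\theta_i-\theta_j)/6$. By Hoeffding's lemma, its noise has variance proxy at most $4/9+1/9<1$.

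Assign the pair reward $(\theta_i+\theta_j)/2$. The actual regret is at most twice the regret in this new problem. The signals are affine in $\theta$, and $\ln N_t=O(K\ln(et))$. By Theorem 3, it suffices to construct a schedule for each reference $\bar\theta\in[0,1]^K$.

*Step 2: The schedule.* Relabel so that arm 1 is best under $\bar\theta$. Put $g_k=\bar\theta_1-\bar\theta_k$ and
$$h_k(s)=\min\{s,\ s^\alpha/g_k,\ s^\beta/g_k^2\},$$
with $h_k(s)=s$ if $g_k=0$. Play cycles of $K$ slots. In cycle $s$, slot $k$ plays $(k,1)$ if it has done so fewer than $h_k(s)$ times, and plays $(1,1)$ otherwise.

The function $h_k$ is concave and increasing, with $h_k(0)=0$ and $h_k(s)\le s$. Its increments thus lie in $[0,1]$, and the count after $s$ cycles is $n_k=\lceil h_k(s)\rceil\le s$.

*Step 3: Its discounted tail.* Let $\Delta_k$ be the gaps of the true $\theta$, and put $u_k=\Delta_1+g_k-\Delta_k$. After $s$ cycles, the information is $I=\frac1{36}\sum_kn_ku_k^2$. The regret is at most $Ks\Delta_1+\sum_kn_k\Delta_k$.

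Suppose $\tau_x\le t$, with $x$ in either range of the theorem and $x\ge2K$. Let $s$ be the number of cycles completed before period $\tau_x$. These cycles have regret at least $x/2$. With $c_0=1/(8K)$, one of two cases holds.

*Case 1: $s\Delta_1\ge c_0x$.* A truly optimal arm $k$ has $u_k=\Delta_1+g_k$. Therefore
$$36I\ge\min\{s\Delta_1^2,\ s^\alpha\Delta_1,\ s^\beta\}.$$
Since $c_0x\le s\le t$, this is at least $c\min\{x^2/t,\ x/t^{1-\alpha},\ x^\beta\}$. It is also at least $c\Delta_1^2x^\beta$, with $\Delta_1>0$.

*Case 2: $s\Delta_1<c_0x$, and some $k$ has $n_k\Delta_k\ge3c_0x$.* Then $\Delta_k>3\Delta_1$. If $\Delta_k\le3g_k$, we would have
$$n_k\Delta_k\le1+\min\{3t^\alpha,\ 9t^\beta/\Delta_k\},$$
which is impossible when $C$ and $C_\theta$ are large enough. Hence $|u_k|\ge\Delta_k/3$, and $36I\ge n_k\Delta_k^2/9$. This is at least both $cx^2/t$ and $c\Delta_kx$.

For $x\ge t^\alpha$, we have $x^2/t\ge x/t^{1-\alpha}$. Thus both cases give the two claimed exponents for the discounted tail, uniformly in $\bar\theta$.

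Apply Theorem 3 with $\delta_\theta=\sup_{\bar\theta}S_{\bar\theta,\theta}$. Its term $e^{-t}$ is absorbed, since only $x\le t$ matters. Finally, at $x=Ct^\alpha\ln^2(et)$ and $x=C_\theta t^\beta$, the respective tail bounds are $O(1/t)$. This proves the expectation bounds. ∎
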